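\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\db}{\mathbf{x}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\base}{\mathsf{base}}
\newcommand{\weight}{\mathsf{weight}_D}
\newcommand{\iso}{\mathsf{iso}}
\newcommand{\low}{\mathsf{low}}
\newcommand{\high}{\mathsf{high}}
\newcommand{\anon}{\mathsf{Anon}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}

\title{Differential Privacy and Singling Out, One Row at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data that lets a person be singled out does not count as anonymous under the
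General Data Protection Regulation (GDPR). Cohen and Nissim modeled this
requirement as \emph{security against predicate singling out} (PSO security) and
proved that differential privacy implies it. Their proof runs the attack on many
datasets, privately selects one of the runs, and appeals to a generalization
lemma.

We prove the same theorem, for both low-weight and high-weight predicates,
directly from the definition of differential privacy. A predicate of weight $w$
chosen in advance isolates one of $n$ rows with probability $nw(1-w)^{n-1}$. We
show that this calculation can be repeated, factor by factor, for a predicate
chosen with $(\eps,\delta)$-differential privacy. The result is the bound
$ne^{\eps}w(1-e^{-\eps}w)^{n-1}+n^2\delta$, whose version for a range of weights
gives both halves of the theorem.

Finally, we give a one-paragraph proof of the companion attack on $k$-anonymity,
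with a corrected error term.
\end{abstract}

\section{Introduction}

Recital~26 of the GDPR lists singling out among the means by which a person may
be identified. Cohen and Nissim~\cite{CN19} gave the term a mathematical reading.
An adversary sees a data release and then names a predicate. It wins if exactly
one row of the underlying dataset satisfies that predicate. Since this can happen
by luck, the adversary is compared with a \emph{baseline} adversary who sees
nothing. The comparison is made for predicates whose \emph{weight}, the
probability of matching a random row, is either low or high.

The main positive result of~\cite{CN19}, and the subject of this note, is their
Theorem~5.4: differentially private mechanisms are PSO
secure.\footnote{Statement numbers and comparisons refer to the arXiv
version~\cite{CN19}. Its authors report corrections and simplifications in the
less detailed journal version~\cite{CN20}, whose text we have not compared.}
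The low-weight half follows quickly from a bound on expectations. The high-weight
half is a tail bound, and most of the work lies there. It is proved with the
monitor technique for generalization~\cite{BNSSSU16,NS15}. The attack is repeated
on a number of datasets that depends on its own success probability, and the
exponential mechanism selects a run. Two composition theorems show that this
procedure is private, and a generalization lemma for multiple datasets then
limits how well it can do.

\paragraph{Other routes to the theorem.}
Tail bounds of this kind have been revisited since. When $\delta=0$, one can
condition on the output and expose the rows in turn, as do Jung et
al.~\cite[Appendix~D]{JLNRSS19} and Steinke, Nasr, and Jagielski~\cite{SNJ23}.
When $\delta>0$, an individual output may reveal a row completely, so
\cite{SNJ23} needs a further argument to account for failure events. Swanberg et
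al.~\cite{SAHBS25} extend that analysis to arbitrary product distributions. The
high-weight half can be deduced from their stochastic domination theorem, but
that theorem then contains the difficulty. Mahloujifar, Melis, and
Chaudhuri~\cite{MMC24} work with uniform inputs. They derive inequalities among
the probabilities of making each possible number of correct guesses, and turn
these into tail bounds numerically. Kulynych et al.~\cite{KGKHBCR25} study
singling out under $f$-differential privacy, with PSO security restricted to
weights at most $1/n$ and with a variant in which only one row is unknown.

\subsection{Our contributions}

\subsubsection{A direct proof for differential privacy}

Isolating a given row requires one match and $n-1$ misses. For a fixed predicate
of weight $w$, a match costs a factor $w$ and a miss costs a factor $1-w$.
Privacy changes these costs only a little.

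\smallskip\noindent
\textbf{Claim~\ref{clm:row}} (informal). Suppose that a privately chosen
predicate has weight in $[a,b]$. Whatever has been required of the other rows,
requiring one more match costs a factor $e^{\eps}b$, and requiring one more miss
costs a factor $1-e^{-\eps}a$, each up to an additive $\delta$.

\smallskip\noindent
Multiplying the $n$ factors proves the theorem. We never condition on the output,
so the $\delta$'s just add up, and approximate privacy is no harder than pure
privacy. The proof uses no auxiliary mechanism, composition theorem,
generalization theorem, or concentration inequality.

The ingredients have precedents. Claim~\ref{clm:row} is proved by resampling a
row, which is the standard argument for generalization in
expectation~\cite{BNSSSU16,NS15}. Carrying a side event through such a one-row
bound appears in~\cite{MMC24}, the closest earlier statement we know. Taking the
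rows in turn appears in~\cite{JLNRSS19,SNJ23}. For low weights, our argument
amounts to that of~\cite{CN19} with the generalization lemma unfolded. What we
add is the observation that isolation is a union of only $n$ patterns of matches
and misses, each of which can be bounded by iterating the unconditioned one-row
bound. This removes the need for a separate high-weight argument.

\subsubsection{A direct attack on $k$-anonymity}

Cohen and Nissim contrast their theorem with an attack on
$k$-anonymity~\cite[Theorem~6.1]{CN19}, which they analyze through conditional
min-entropy and the Leftover Hash Lemma. (Stronger attacks are known for a
restricted class of anonymizers~\cite{Coh22}.) In Section~\ref{sec:kanon} we keep
their attack but use a hash function with more independence. It is then enough to
know that the rows are distinct. Our bound implies theirs unless the anonymizer
almost never yields a low-weight predicate, and in that exceptional range their
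bound can fail. This section is independent of the main proof.

\section{Preliminaries}

\paragraph{Notation.}
Throughout, $n\ge2$, the universe is $X=\zo^d$, and the rows of
$\db=(x_1,\dots,x_n)$ are drawn independently from a distribution $D$ on $X$.
We write $\db_{-i}$ for $\db$ without its $i$th row, and $\negl(n)$ for a
quantity that is $n^{-\omega(1)}$. The weight of a predicate $p:X\to\zo$ is
$\weight(p)=\Pr_{x\sim D}[p(x)=1]$. The event $\iso(p,\db)$ occurs when
$p(x_i)=1$ for exactly one index $i$.

\subsection{Preliminaries from predicate singling out}

An adversary $\A$ is any randomized procedure that turns the output of a
mechanism $M$ into a predicate. It may know $D$ and has unlimited running time.
Set
\[
\Succ^{\A,M}_{\le w}(n,D)=
\Pr_{\substack{\db\gets D^n\\ p\gets\A(M(\db))}}
[\iso(p,\db)\wedge\weight(p)\le w].
\]
Let $\base_{\le w}(n,D)$ be the supremum of this quantity over adversaries that
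ignore their input. Define $\Succ^{\A,M}_{\ge w}$ and $\base_{\ge w}$ by
reversing the inequality on the weight.

\begin{definition}[PSO security~\cite{CN19}]
Let $0\le w_\low\le 1/n\le w_\high\le1$. The mechanism $M$ is
\emph{$(\eps,\delta,w_\low,w_\high)$-PSO secure} if
\begin{align*}
\Succ^{\A,M}_{\le w_\ell}(n,D)&\le e^{\eps}\,\base_{\le w_\ell}(n,D)+\delta,\\
\Succ^{\A,M}_{\ge w_h}(n,D)&\le e^{\eps}\,\base_{\ge w_h}(n,D)+\delta
\end{align*}
hold for every $\A$, $D$, $n$, $w_\ell\in[0,w_\low]$, and $w_h\in[w_\high,1]$.
All parameters may depend on $n$.
\end{definition}

\subsection{Preliminaries from differential privacy}

\begin{definition}[Differential privacy~\cite{DMNS06,DKMMN06}]
The mechanism $M$ is \emph{$(\eps,\delta)$-differentially private} if
$\Pr[M(\db)\in S]\le e^{\eps}\Pr[M(\db')\in S]+\delta$ for every set $S$ of
outputs and every two datasets $\db,\db'$ that differ in at most one row.
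\end{definition}

The same inequality then holds for $\db\mapsto\A(M(\db))$: fix the coins of $\A$,
apply the definition, and average. For an interactive mechanism, $M(\db)$ stands
for the adversary's view of the interaction.

\section{Differential privacy implies PSO security}

\begin{theorem}[{\cite[Theorem~5.4]{CN19}}]\label{thm:main}
Let $M$ be $(\eps,\delta)$-differentially private, and let
$0\le w_\low\le1/n\le w_\high\le1$. Then $M$ is
$(\eps',\delta',w_\low,w_\high)$-PSO secure with
\[
\eps'=\eps+(n-1)\ln\frac{1}{1-w_\low}
\quad\text{and}\quad
\delta'=n^2\delta+n\exp\bigl(\eps-(n-1)e^{-\eps}w_\high\bigr).
\]
In particular, $\delta'=\negl(n)$ whenever $\eps=O(1)$, $\delta=\negl(n)$, and
$w_\high=\omega(\log n/n)$.
\end{theorem}

Fix $\A$ and $D$, and let $\db\gets D^n$ and $p\gets\A(M(\db))$. Privacy is used
only through the following claim.

\begin{claim}[One more row]\label{clm:row}
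Let $i\in[n]$ and $0\le a\le b\le1$. Let $F$ be an event, determined by
$(p,\db_{-i})$, on which $a\le\weight(p)\le b$. Then
\begin{align}
\Pr[F\wedge p(x_i)=1]&\le e^{\eps}b\cdot\Pr[F]+\delta,\label{eq:match}\\
\Pr[F\wedge p(x_i)=0]&\le(1-e^{-\eps}a)\cdot\Pr[F]+\delta.\label{eq:miss}
\end{align}
\end{claim}

\begin{proof}
Write $f(p,\db_{-i})$ for the indicator of $F$. Obtain $\db'$ from $\db$ by
replacing $x_i$ with a fresh sample from $D$, and let $p'\gets\A(M(\db'))$. Put
\[
P=\E[f(p,\db_{-i})\,p(x_i)]
\quad\text{and}\quad
Q=\E[f(p',\db_{-i})\,p'(x_i)].
\]
Once $\db$ and $\db'$ are fixed, these expectations become the probabilities that
$p$ and $p'$ lie in the same set of predicates,
$\{q: f(q,\db_{-i})\,q(x_i)=1\}$. Applying privacy in both directions and
averaging over $\db,\db'$ gives
\[
e^{-\eps}Q-\delta\;\le\;P\;\le\;e^{\eps}Q+\delta.
\]
The pair $(p',\db_{-i})$ is independent of $x_i$ and is distributed as
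$(p,\db_{-i})$. Hence $Q=\E[f(p,\db_{-i})\,\weight(p)]$, which lies between
$a\Pr[F]$ and $b\Pr[F]$. The claim follows, because the left sides of
\eqref{eq:match} and \eqref{eq:miss} are $P$ and $\Pr[F]-P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $0\le a\le b\le1$. For $t\in[n]$, let $F_t$ be the event that
$a\le\weight(p)\le b$, that $p(x_1)=1$, and that $p(x_j)=0$ for $2\le j\le t$.
The event $F_{t-1}$ is determined by $(p,\db_{-t})$, so \eqref{eq:match} and
\eqref{eq:miss} give
\[
\Pr[F_1]\le e^{\eps}b+\delta
\quad\text{and}\quad
\Pr[F_t]\le(1-e^{-\eps}a)\Pr[F_{t-1}]+\delta\qquad(2\le t\le n).
\]
Thus $\Pr[F_n]\le e^{\eps}b\,(1-e^{-\eps}a)^{n-1}+n\delta$. The same argument
applies with any row in the role of $x_1$. Summing over the $n$ choices,
\begin{equation}\label{eq:main}
\Pr[\iso(p,\db)\wedge a\le\weight(p)\le b]
\;\le\; n\cdot e^{\eps}b\cdot(1-e^{-\eps}a)^{n-1}+n^2\delta .
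\end{equation}

\emph{High weights.} For $w_h\ge w_\high$, take $[a,b]=[w_\high,1]$ in
\eqref{eq:main}. Since $1-u\le e^{-u}$, we get
$\Succ^{\A,M}_{\ge w_h}(n,D)\le\delta'$.

\emph{Low weights.} For $w_\ell\le w_\low$, let $w^*$ be the largest weight of a
predicate that is at most $w_\ell$. It exists because $X$ is finite and the zero
predicate has weight $0$. An adversary that always outputs a fixed predicate of
weight $w^*$ shows that
\[
\base_{\le w_\ell}(n,D)\ge nw^*(1-w^*)^{n-1}\ge nw^*(1-w_\low)^{n-1}.
\]
Taking $[a,b]=[0,w^*]$ in \eqref{eq:main} now gives
\[
\Succ^{\A,M}_{\le w_\ell}(n,D)\le e^{\eps}nw^*+n^2\delta
\le e^{\eps'}\base_{\le w_\ell}(n,D)+\delta'.\qedhere
\]
\end{proof}

\begin{remark}
For low weights one may stop at $F_1$. This replaces $n^2\delta$ by $n\delta$,
the explicit error in~\cite[Claim~5.5]{CN19}.
\end{remark}

\section{Why does $k$-anonymity allow singling out?}\label{sec:kanon}

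A $k$-anonymous release describes small groups of rows. The attack
of~\cite{CN19} takes one group and hashes it down to a single row.

\subsection{Preliminaries}

A \emph{predicate $k$-anonymizer} $\anon$, for $k\ge2$, outputs a nonempty
collection of predicates, each matching at least $k$ rows of $\db$, counted with
multiplicity. It is \emph{$k_{\max}$-bounded} if one of them always matches at
most $k_{\max}$ rows. As in~\cite{CN19}, the number of rows matched by each
predicate is available from the output. Fix any efficient rule for selecting a
predicate $\phi$ from the output, and let
\[
\eta=\Pr[\weight(\phi)\le w_\low].
\]
We say that $D$ has min-entropy at least $\lambda$ if no point has probability
above $2^{-\lambda}$.

\subsection{Distinct rows suffice}

\begin{theorem}\label{thm:kanon}
There is an efficient, uniform, randomized adversary $\A$ such that, for every
predicate $k$-anonymizer, every $w_\low>0$, and every $D$ of min-entropy at least
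$\lambda$,
\[
\Succ^{\A,\anon}_{\le w_\low}(n,D)\ge e^{-1}\bigl(\eta-n^22^{-\lambda}\bigr).
\]
\end{theorem}

The hash family below is the classical polynomial construction of $t$-wise
independent variables~\cite{Jof74}. A representation of $GF(2^d)$ can be found in
time polynomial in $d$~\cite{Sho90}.

\begin{proof}
Assume $\eta>n^22^{-\lambda}$, as otherwise there is nothing to prove. Suppose
$\phi$ matches $t$ rows. Identify $X$ with $GF(2^d)$, and let $R$ consist of its
first $\lfloor2^d/t\rfloor$ elements. The adversary draws a uniformly random
polynomial $h$ of degree less than $t$ and outputs
\[
p(x)=\phi(x)\wedge\bigl(h(x)\in R\bigr).
\]
With probability at least $\eta-\binom n2 2^{-\lambda}$, the rows of $\db$ are
distinct and $\weight(\phi)\le w_\low$. Fix such $\db$ and $\phi$. Then
$\weight(p)\le w_\low$, and by interpolation the values of $h$ on the $t$ matched
rows are independent and uniform. Put $r=|R|/2^d$, so that
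$1/t-2^{-d}\le r\le1/t$. As $2\le t\le n$ and $\lambda\le d$, the predicate $p$
isolates a row with probability
\[
tr(1-r)^{t-1}\ge(1-t2^{-d})(1-1/t)^{t-1}\ge e^{-1}(1-n2^{-\lambda}).
\]
Multiply the two probabilities and use $\binom n2+n\le n^2$.
\end{proof}

For $k_{\max}$-bounded anonymizers, Theorem~6.1 of~\cite{CN19} assumes
$\lambda\ge m+2\log_2(1/\alpha^2)+k_{\max}\log_2 n$ and asserts that
\begin{equation}\label{eq:old}
\Succ^{\A,\anon}_{\le w_\low}(n,D)\ge\eta\,(e^{-1}-2^{-m}n-k\alpha^2).
\end{equation}
Their assumption gives $n^22^{-\lambda}\le2^{-m}\alpha^4$. So
Theorem~\ref{thm:kanon} implies \eqref{eq:old} whenever
$\eta\ge2^{-m}\alpha^2$, a threshold that is negligible in the intended regime
$m=\omega(\log n)$. We do not recover \eqref{eq:old} for every $\eta$, and no
proof could, as Appendix~\ref{app} shows.

\begin{claim}\label{clm:counter}
There are parameters, a distribution, and an anonymizer meeting the hypotheses of
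\eqref{eq:old} for which no adversary achieves \eqref{eq:old}.
\end{claim}

\appendix
\section{Omitted proof from Section~\ref{sec:kanon}}\label{app}

\begin{proof}[Proof of Claim~\ref{clm:counter}]
Take $k=2$, $n=k_{\max}=11$, $m=10$, and $\alpha=1/8$. Let $D$ be uniform on the
$N=2^d$ points of $X$, let $w_\low=1/N$, and let $d\to\infty$. The entropy
hypothesis holds for large $d$, and the right side of \eqref{eq:old} exceeds
$0.32\,\eta$.

If the rows are distinct, $\anon$ outputs the constant predicate $1$ with count
$n$. Otherwise it outputs the predicate $(x=u)$ for the smallest repeated value
$u$, with its count $t$. This is a $k_{\max}$-bounded predicate $2$-anonymizer,
and $\eta$ is the probability of a repetition, namely $55/N-O(N^{-2})$.

By averaging, it suffices to consider deterministic adversaries. To succeed, the
adversary must output $(x=v)$ for a value $v$ that occurs exactly once. When the
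rows are distinct, its input and hence its choice of $v$ are always the same, so
this case contributes at most $11/N$. For each of the at most $nN$ other inputs
$(u,t)$, success requires that $v\ne u$, that $v$ occurs, and that $u$ occurs at
least twice. This has probability at most $n^3/N^3$. The total is at most
$11/N+O(N^{-2})=(1/5+o(1))\,\eta$, which is less than $0.32\,\eta$ for large $d$.
\end{proof}

\end{document}
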